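\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\supp}{\operatorname{supp}}

\title{\textbf{The Fastest Decay of Ordering Information\\ for Many Distinct Species under Long-Range Swaps}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
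\maketitle

\begin{abstract}
\noindent
Start $n$ particles of distinct species on consecutive sites in a uniformly random order $W_0$, and let them move by long-range swaps. We ask how fast their order $W_t$ can lose its information about a function $U$ of $W_0$. For every nonconstant $U$, the mutual information $I(U;W_t)$ is asymptotic to a positive multiple of $t^{-k}$ for an integer $k$. For all sufficiently large $n$, the exponents that occur are exactly $1,\dots,\kappa(n)$, where
$\kappa(n)=\sum_{i\le n}(2^{v_2(i)}-1)=\frac12n\log_2n+O(n)$
and $v_2$ is the $2$-adic valuation. Nonuniform priors allow every exponent up to $n(n-1)/2$. For the uniform prior, large $n$ and $k\ge n^{0.995}$, we also determine all possible laws of an input with $I(U;W_t)=O(t^{-k})$: their probabilities are the multiples of $1/g_n(k)$, for an explicit integer $g_n(k)$. This gives the largest entropy that can be forgotten at each such rate. The main step is a theorem on partitioning a box of lattice points into classes with equal moments.
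\end{abstract}

\section{Introduction}

Place $n$ particles with the distinct species labels $1,\dots,n$ on the sites $0,\dots,n-1$ of $\Z$. Under the \emph{long-range swap dynamics}, each particle changes places, at rate one, with the nearest vacancy or smaller label on its right. Reading the labels from left to right at time $t$ gives a permutation $W_t$, the \emph{species word}. An \emph{input} is a function $U=f(W_0)$ of the random initial word.

Lee \cite{Lee} measured the memory of the word by the mutual information $I(U;W_t)$ and proved that
\[
 I(U;W_t)=C_U/t+O(t^{-3/2}).
\]
The constant $C_U$ can vanish, and the same theorem then gives the bound $O(t^{-2})$. Some properties of the initial word are therefore forgotten faster than the word itself. How fast can a property be forgotten? How much entropy can it have, if it is to be forgotten at a prescribed rate? For a uniform initial word and many particles, the answers depend on the prime factors of $1,\dots,n$.

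Throughout, $t\to\infty$ at fixed $n$, and logarithms without a base are natural. We write $v_p(i)$ for the exponent of the prime $p$ in $i$, and $|a|=a_1+\dots+a_n$ for $a\in\Z_{\ge0}^n$.

\subsection{Main results}

All results concern distinct species on consecutive initial sites. Theorem~\ref{thm:degree} identifies the decay exponent of a given input. The main result is Theorem~\ref{thm:main}, which with its corollaries describes what is possible under the uniform prior. It rests on the combinatorial Theorem~\ref{thm:partition}.

\paragraph{The exponent of an input.}
Let $M_i$ be the number of smaller labels that precede $i$ in $W_0$. The \emph{degree} of $U$ is the least degree of a polynomial in $M_1,\dots,M_n$ whose conditional mean depends on $U$. For every $n\ge2$ and every prior, a nonconstant input of degree $k$ satisfies $I(U;W_t)\sim Ct^{-k}$ with $C>0$. As the prior and the input vary, $k$ takes exactly the values $1,\dots,\binom n2$. Under the uniform prior the parity of $W_0$ has exponent $\lfloor n/2\rfloor$.

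\paragraph{The largest exponent under a uniform prior.}
For a prime $p$, put
\begin{equation}\label{eq:kappa}
 \kappa_p(n)=\sum_{i=1}^n\bigl(p^{v_p(i)}-1\bigr),\qquad \kappa(n)=\kappa_2(n).
\end{equation}
If $W_0$ is uniform and $n$ is sufficiently large, the exponents of nonconstant inputs are exactly
\[
 1,2,\dots,\kappa(n),\qquad\text{where }\kappa(n)=\tfrac12n\log_2n+O(n).
\]
Only a fair bit can attain $\kappa(n)$. For each prime $p\le n$, the largest exponent of an input with $p$ equally likely values is $\kappa_p(n)$ (Corollary~\ref{cor:exponents}).

\paragraph{Inputs with a prescribed law.}
For an integer $k\ge1$, define
\begin{equation}\label{eq:g}
 g_n(k)=\gcd\Bigl\{\prod_{i=1}^n\binom{i}{a_i+1}:\ a\in\Z_{\ge0}^n,\ |a|<k\Bigr\}.
\end{equation}
Lemma~\ref{lem:arith} gives its prime factorization. Let $W_0$ be uniform, let $n$ be sufficiently large, and let $k\ge n^{0.995}$. Then a probability vector is the law of an input with $I(U;W_t)=O(t^{-k})$ if and only if its entries are multiples of $1/g_n(k)$. The largest entropy of such an input is therefore $\log g_n(k)$. This equals $\log n!-k\log k+O(k)$ for $k\le n$, and it has order $n\,4^{-k/n}$ for $n\le k\le\kappa(n)$ (Corollary~\ref{cor:entropy}). A polynomial lower limit on $k$ is needed, since the criterion fails for $3\le k\le n^{0.3}$ (Remark~\ref{rem:small}).

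\subsection{Relation to existing work}

The long-range swap model is due to Lee; see \cite{Lee,LeeInt} and the references there. From \cite{Lee} we take the representation by Poisson coordinates and the use of Poisson likelihood ratios. The case $k=1$ of Theorem~\ref{thm:degree} is contained in \cite[Theorem~4.1 and Proposition~4.11]{Lee}. That paper also computes one higher exponent, for two particles with a random gap.

Matching moments are known to control relative entropy under strong Gaussian noise; see, for example, \cite{BNR}. To pass from the positions to their order we use Lemma~\ref{lem:gauss}. Its proof combines Artin's monomial basis \cite{Artin} with an integration by parts of the kind used by Aomoto \cite{Aomoto}. The underlying algebra is the identification of the Solomon--Terao algebra of a Weyl arrangement with the coinvariant algebra \cite[Section~1.2]{AMMN}. We prove the lemma in full and claim no priority for it.

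Splitting a set of lattice points into classes with equal moments is a form of the Prouhet--Tarry--Escott problem. An interval of $\ell$ integers can be halved with equal moments of degree below $k$ only if $k\le2^{v_2(\ell)}-1$ \cite[Theorem~4.1]{BGPW}. Our necessary condition is the multivariate form of this classical one. For intervals it is sufficient when $k$ is fixed and $\ell$ is large \cite{FL}, but Boyd \cite{Boyd} showed that always $k=O(\log^2\ell)$. For the box that arises here, the divisibility bound is attained once $n$ is large. Higher-dimensional constructions, and their relation to orthogonal arrays and resilient functions, are treated in \cite{IMSU}.

The closest general existence theorems are those of Kuperberg, Lovett and Peled \cite{KLP} for one class and of Lovett, Rao and Vardy \cite{LRV} for partitions. They assume a transitive group of symmetries, which we do not have. Moreover, the size condition of \cite[Theorem~2.4]{KLP} contains the squared $\ell^1$ norm of a spanning set of relations. For finite differences of order $k$ this is $4^k$, and $4^{\kappa(n)}=n^n>n!$ when $n$ is a power of two. Theorem~\ref{thm:partition} needs no symmetry and has the factor $2^k$. Its proof uses the absorbing method \cite{RRS}, Smolyak's tensor product formula \cite{Smolyak} and the Steinitz lemma \cite{GS}.

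\subsection{Organization of the paper}

Section~\ref{sec:model} recalls the model and defines the degree. Section~\ref{sec:degree} shows that the degree is the decay exponent. Section~\ref{sec:partition} constructs partitions with equal moments, and Section~\ref{sec:uniform} applies them to the uniform prior. Section~\ref{sec:summary} lists open problems.

\section{The particle model and the degree of an input}\label{sec:model}

Fix $n\ge2$. A configuration is a vector $r$ of $n$ distinct integers, with $r_i$ the site of species $i$. For any real vector $r$ with distinct entries, the word $W(r)\in S_n$ lists the indices in increasing order of the entries. When the rate-one Poisson clock of species $i$ rings, that particle trades places with the content of the first site on its right that is vacant or holds a species $j<i$. The clocks are independent of one another and of $W_0$, and $W_t=W(r(t))$.

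\begin{theorem}[Poisson coordinates {\cite[Theorem~3.1]{Lee}}]\label{thm:poisson}
The map $T_i(r)=r_i-\#\{j>i:r_j<r_i\}$ is a bijection from configurations onto $\Z^n$. Its inverse $\Psi$ satisfies $0\le\Psi_i(z)-z_i\le n-i$. If $N_i(t)$ counts the rings of clock $i$ up to time $t$, then $T(r(t))=T(r(0))+N(t)$.
\end{theorem}

On the sites $0,\dots,n-1$, the position of a particle is the number of particles on its left. Hence $T(r(0))$ is the vector $M$ of the introduction. Inserting the labels in increasing order shows that $W_0\mapsto M$ is a bijection from $S_n$ onto the box
\[
 B=\prod_{i=1}^n\{0,1,\dots,i-1\}.
\]
An input is thus a labelled partition of $B$. We put $\omega_u=\PP(U=u)$ and consider only values with $\omega_u>0$.

We use the multi-index notation $\binom ya=\prod_i\binom{y_i}{a_i}$, $x^y=\prod_ix_i^{y_i}$ and $(x-1)^a=\prod_i(x_i-1)^{a_i}$. A function $h$ on $B$ is identified with the polynomial $\sum_yh(y)x^y$, and a subset of $B$ with its indicator. The binomial theorem gives
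\begin{equation}\label{eq:taylor}
 h=\sum_{a\in B}\Bigl(\sum_{y\in B}h(y)\binom ya\Bigr)(x-1)^a,
\end{equation}
and summing one coordinate at a time gives
\begin{equation}\label{eq:boxmoments}
 \sum_{y\in B}\binom ya=\prod_{i=1}^n\binom i{a_i+1}.
\end{equation}

\begin{definition}[Degree of an input]
For $a\in B$, put $\theta_a(u)=\E[\binom Ma\mid U=u]-\E\binom Ma$. The degree $\deg U$ is the least $|a|$ such that $\theta_a(u)\ne0$ for some $u$. An almost surely constant input has degree $\infty$.
\end{definition}

The polynomials $\binom ya$ with $|a|\le k$ span all polynomials of degree at most $k$, and those with $a\notin B$ vanish on $B$. The definition therefore agrees with the one in the introduction. By \eqref{eq:taylor} these moments determine a law on $B$, so a nonconstant input has $1\le\deg U\le\binom n2$.

\section{The information exponent}\label{sec:degree}

Let $G$ be a standard normal vector in $\R^n$. Define the Hermite polynomials by $e^{sv-s^2/2}=\sum_j\He_j(v)s^j/j!$, and put $\He_a(x)=\prod_i\He_{a_i}(x_i)$. For a real polynomial $P$, let $\mathcal I(P)\in\R^{S_n}$ have the entries
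\[
 \mathcal I_\pi(P)=\E\bigl[P(G)\,\one\{W(G)=\pi\}\bigr].
\]

\begin{theorem}[Degree and decay]\label{thm:degree}
Fix $n\ge2$ distinct species on consecutive sites and any prior on $W_0$. Let $U$ be a nonconstant input of degree $k$, and put $Q_u=\sum_{a\in B,\,|a|=k}\theta_a(u)\He_a$. As $t\to\infty$,
\begin{align}
 t^kI(U;W_t)&\longrightarrow\frac{n!}2\sum_u\omega_u\sum_{\pi\in S_n}\mathcal I_\pi(Q_u)^2,\label{eq:word}\\
 t^kI(U;r(t))&\longrightarrow\frac12\sum_u\omega_u\,\E\bigl[Q_u(G)^2\bigr].\label{eq:full}
\end{align}
Both limits are positive.
\end{theorem}

In particular, $I(U;W_t)=O(t^{-k})$ if and only if $\deg U\ge k$. All our results on exponents also hold for an observer of the full configuration.

\subsection{Polynomials seen through a Gaussian ranking}

\begin{lemma}\label{lem:gauss}
The vectors $\mathcal I(\He_a)$, $a\in B$, are linearly independent.
\end{lemma}

\begin{proof}
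A vector orthogonal to the range of $\mathcal I$ defines a bounded function of $G$ that is orthogonal to all polynomials. Such a function vanishes, so $\mathcal I$ maps onto $\R^{S_n}$.

Let $p_j=\sum_ix_i^j$ for $j\ge1$, and let $P$ be a polynomial. The vector field
$P(x)e^{-p_2(x)/2}(x_1^{j-1},\dots,x_n^{j-1})$
is tangent to every hyperplane $x_i=x_l$. Its divergence therefore integrates to zero over each cone $\{W(x)=\pi\}$, which gives
\begin{equation}\label{eq:parts}
 \mathcal I(p_jP)=\mathcal I\Bigl(\sum_i\partial_i(x_i^{j-1}P)\Bigr).
\end{equation}
The polynomial on the right has smaller degree than $p_jP$.

The monomials $x^a$, $a\in B$, form a basis of $\R[x]$ modulo the ideal generated by $p_1,\dots,p_n$ \cite[Section~II.G]{Artin}. Thus a homogeneous polynomial of degree $d$ is a combination of these monomials and of products $p_jP$ of degree $d$. By \eqref{eq:parts} and induction on $d$, the $n!$ vectors $\mathcal I(x^a)$, $a\in B$, span the range of $\mathcal I$. They are therefore a basis. The polynomials $\He_a$, $a\in B$, span the same space as these monomials.
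\end{proof}

\subsection{Proof of Theorem~\ref{thm:degree} and examples}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Write $N=N(t)$ and $V_i=(N_i-t)/\sqrt t$. Every moment of $V$ is bounded for $t\ge1$. Since $\Psi(N)-N$ is bounded and the coordinates of $G$ are almost surely distinct, the pair $(V,W(\Psi(N)))$ converges in law to $(G,W(G))$.

For $m\in B$, the law of $m+N$ has density $L_m(z)=\prod_i(z_i)_{m_i}t^{-m_i}$ with respect to the law of $N$, where $(z)_j$ is the falling factorial. Define scaled Charlier polynomials by
\begin{equation}\label{eq:charlier}
 e^{-s\sqrt t}\,(1+s/\sqrt t)^{t+v\sqrt t}=\sum_{j\ge0}\Ch_j(v)\frac{s^j}{j!}.
\end{equation}
Expanding the logarithm of the left side shows that $\Ch_j$ is a polynomial in $v$ and $t^{-1/2}$, equal to $\He_j$ at $t^{-1/2}=0$. Multiplying \eqref{eq:charlier} by $e^{s\sqrt t}$ and comparing coefficients gives
\[
 L_m(N)=\sum_{a\in B}\binom ma t^{-|a|/2}\prod_i\Ch_{a_i}(V_i).
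\]
Let $L^u$ and $\bar L$ be the averages of $L_m(N)$ over the law of $M$ given $U=u$ and over the prior. Since $\theta_a(u)=0$ for $|a|<k$, the variable
\[
 Z_u=t^{k/2}(L^u-\bar L)
\]
is a polynomial in $V$ and $t^{-1/2}$, equal to $Q_u(V)$ at $t^{-1/2}=0$. The variable $\sqrt t(\bar L-1)$ is also a polynomial in $V$ and $t^{-1/2}$. Both have bounded moments of all orders.

Theorem~\ref{thm:poisson} now gives $\PP(W_t=\pi)\to1/n!$ and
\[
 t^{k/2}\bigl(\PP(W_t=\pi\mid U=u)-\PP(W_t=\pi)\bigr)
 =\E\bigl[Z_u\one\{W(\Psi(N))=\pi\}\bigr]\longrightarrow\mathcal I_\pi(Q_u).
\]
Put $\chi(w)=w\log w-w+1$, so that $\chi(w)\sim(w-1)^2/2$ as $w\to1$. Then \eqref{eq:word} follows from
\[
 I(U;W_t)=\sum_u\omega_u\sum_\pi\PP(W_t=\pi)\,
 \chi\Bigl(\frac{\PP(W_t=\pi\mid U=u)}{\PP(W_t=\pi)}\Bigr).
\]

Likewise $I(U;r(t))=\sum_u\omega_u\E[\bar L\chi(L^u/\bar L)]$, with the integrand zero where $\bar L=0$. The variable $t^k\bar L\chi(L^u/\bar L)$ converges in law to $Q_u(G)^2/2$. We have $0\le\chi(w)\le(w-1)^2$. On $\{\bar L\ge1/2\}$ the variable is thus at most $2Z_u^2$, which is uniformly integrable. On $\{\bar L<1/2\}$ it is at most $t^k\omega_u^{-2}$, because $L^u\le\bar L/\omega_u$, and this event has probability $O(t^{-j})$ for every $j$. This proves \eqref{eq:full}.

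Some $Q_u$ is nonzero. The second limit is therefore positive, and so is the first by Lemma~\ref{lem:gauss}.
\end{proof}

\begin{corollary}[Parity and inversions]\label{cor:parity}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] For each $1\le k\le\binom n2$ there is a prior under which the parity of $W_0$ has exponent $k$.
\item[(ii)] Under the uniform prior and for $2\le q\le n$, the number of inversions of $W_0$ modulo $q$ has exponent $\lfloor n/q\rfloor$.
\end{enumerate}
\end{corollary}

\begin{proof}
The number of inversions is $\binom n2-|M|$.

(i) Choose $a\in B$ with $|a|=k$, and let the $M_i$ be independent binomial variables with parameters $(a_i,1/2)$. The two conditional laws of $M$ are $2^{-k}[(x+1)^a\pm(x-1)^a]$. By \eqref{eq:taylor}, their binomial moments differ only at $a$.

(ii) Let $\zeta\ne1$ be a $q$th root of unity of order $d$. The polynomial $\E[\zeta^{|M|}x^M]$ is proportional to $\prod_i\sum_{j<i}(\zeta x_i)^j$. Its $i$th factor has a simple zero at $x_i=1$ if $d$ divides $i$, and no zero there otherwise. The product therefore vanishes to order exactly $\lfloor n/d\rfloor\ge1$ at $(1,\dots,1)$. By Fourier inversion modulo $q$, the input is uniform and its degree is the least of these orders.
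\end{proof}

For an explicit coefficient, take $n=3$ with the uniform prior, and let $U$ record whether species $3$ starts in the middle. Then $Q_u$ is $-(x_3^2-1)/3$ with probability $1/3$ and $(x_3^2-1)/6$ otherwise. The order statistics of three standard normals have second moments $1+\sqrt3/(2\pi)$, $1-\sqrt3/\pi$ and $1+\sqrt3/(2\pi)$. Hence $I(U;W_t)\sim1/(24\pi^2t^2)$.

\section{Partitions with equal moments}\label{sec:partition}

In this section $n,k\ge2$ are arbitrary. Put
\[
 D=\binom{n+k-1}{n}=\#\{a\in\Z_{\ge0}^n:|a|<k\},
\]
so that $D\ge n+1\ge3$. The \emph{moment vector} of $h:B\to\R$ is
\[
 \varphi(h)=\Bigl(\sum_{y\in B}h(y)\binom ya\Bigr)_{a\in B,\ |a|<k}.
\]
It has at most $D$ entries. By \eqref{eq:taylor}, $\varphi((x-1)^a)$ is a standard basis vector for $a\in B$ with $|a|<k$, and $\varphi$ annihilates multiples of $(x-1)^a$ with $|a|\ge k$. In particular $\varphi$ is onto. We give its range the norm
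\[
 \|\xi\|=\min\{\|h\|_1:\ h:B\to\R,\ \varphi(h)=\xi\},\qquad \|h\|_1=\sum_y|h(y)|.
\]

\begin{theorem}[Equal moments from divisibility]\label{thm:partition}
Let $g$ be a positive divisor of $g_n(k)$ with
\begin{equation}\label{eq:size}
 n!/g\ge2^kD^{100}.
\end{equation}
Then $B$ can be partitioned into $g$ sets, each with moment vector $\varphi(B)/g$.
\end{theorem}

We first build a partition that is nearly correct. Its errors are then removed by passing points from each class to the next. The points to be passed are drawn from sets of the following kind.

\begin{definition}[Absorbing sets]
A set $X\subset B$ is \emph{$R$-absorbing} if every integer vector $\xi$ with $\|\xi-\varphi(X)/2\|\le R$ is the moment vector of a subset of $X$.
\end{definition}

\begin{proposition}[Random sets absorb]\label{prop:absorb}
Let $R\ge2^k$ and $w$ be integers with $RD^{43}\le w\le n!$. A uniformly random $w$-element subset of $B$ is $R$-absorbing with probability at least $3/4$.
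\end{proposition}

\subsection{Integer representations of moment vectors}

The first lemma is the only source of the factor $2^k$.

\begin{lemma}[Rounding]\label{lem:round}
Every integer vector $\xi$ equals $\varphi(h)$ for some $h:B\to\Z$ with $\|h\|_1\le\|\xi\|+2^kD^4$.
\end{lemma}

\begin{proof}
Among the real functions $\lambda$ with $\varphi(\lambda)=\xi$ and $\|\lambda\|_1=\|\xi\|$, choose one of smallest support. The moment vectors of the points of its support are linearly independent. Otherwise we could move $\lambda$ along a dependence, at constant norm, until a coefficient vanishes. Hence $|\supp\lambda|\le D$.

For $y\in B$, expand $x^y=\sum_a\binom ya(x-1)^a$. Group the terms with $|a|\ge k$ by the first index $j$ with $a_1+\dots+a_j\ge k$ and by the values $a_1,\dots,a_{j-1}$. There are at most $nD$ groups. With $d=k-a_1-\dots-a_{j-1}$, the sum of a group has the form
\[
 \prod_{i<j}(x_i-1)^{a_i}\cdot(x_j-1)^dF(x_j)\cdot\prod_{i>j}x_i^{y_i},
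 \qquad\deg F\le y_j-d.
\]
Expand $F$ into at most $n$ monomials. Each resulting term is a multiple of a polynomial $\tau=(x-1)^bx^z$ with $|b|=k$ and $b+z\le y$ coordinatewise. Such a $\tau$ is an integer function on $B$ with $\varphi(\tau)=0$ and $\|\tau\|_1=2^k$.

Summing over the support of $\lambda$ gives
\[
 \lambda=\sum_{a\in B,\,|a|<k}\xi_a(x-1)^a+\sum_\tau\gamma_\tau\tau,
\]
with at most $n^2D^2\le D^4$ real coefficients $\gamma_\tau$. The function $h=\lambda-\sum_\tau(\gamma_\tau-\lfloor\gamma_\tau\rfloor)\tau$ has the required properties.
\end{proof}

The next lemma takes the place of symmetry. It expresses any point, including a corner of the box, through points outside a given small set.

\begin{lemma}[Avoiding a small set]\label{lem:spread}
Let $F\subset B$ with $|F|<n!/D^{14}$. For every $y\in B$ there is an integer function $h$ supported in $B\setminus F$ with $\varphi(h)=\varphi(x^y)$ and $\|h\|_1\le D^7$.
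\end{lemma}

\begin{proof}
\emph{One coordinate.} For $1\le i\le n$ and $1\le j\le k$ we construct a random polynomial $A_{i,j}\in\Z[x_i]$ of degree less than $i$ such that, for every $z$,
\begin{equation}\label{eq:A}
 (x_i-1)^j\mid A_{i,j}-x_i^{y_i},\qquad
 \|A_{i,j}\|_1\le4j^3,\qquad
 \PP(z\in\supp A_{i,j})\le64j^6/i.
\end{equation}
For $j=1$, take a monomial whose exponent is uniform on $\{0,\dots,i-1\}$. For $j\ge2$, put $q=4j^3$. If $i<4q$, take $A_{i,j}=x_i^{y_i}$.

If $i\ge4q$, we use the classical pigeonhole argument. The vectors $(\sum_{z\in S}\binom zb)_{b<j}$ of the $2^q$ sets $S\subset\{0,\dots,q-1\}$ take at most $(q+1)^{j^2}$ values. This is less than $2^q$, since $4j^3+1<16^j$. Subtract two sets with the same vector and divide by the signed lowest monomial. We obtain a multiple $1-P(x_i)$ of $(x_i-1)^j$, where $P$ has coefficients in $\{0,\pm1\}$, degree less than $q$ and no constant term.

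Let $s$ be uniform on $\{1,\dots,\lfloor i/(2q)\rfloor\}$, a set with at least $i/(4q)$ elements. Put $A_{i,j}=x_i^{y_i}P(x_i^{\pm s})$, with the sign pointing from $y_i$ to the farther end of $\{0,\dots,i-1\}$. The exponents stay in this interval because $s(q-1)\le(i-1)/2$. A given exponent occurs for at most $q$ values of $s$, hence with probability at most $4q^2/i$. This proves \eqref{eq:A}.

\emph{All coordinates.} Choose the $A_{i,j}$ independently. Put $A_{i,0}=0$ and $\Delta_{i,j}=A_{i,j+1}-A_{i,j}$ for $0\le j<k$. Then $(x_i-1)^j$ divides $\Delta_{i,j}$, and
\[
 \|\Delta_{i,j}\|_1\le(j+1)^6,\qquad\PP(z\in\supp\Delta_{i,j})\le(j+1)^{13}/i.
\]
For $j=0$ these bounds follow from the choice of $A_{i,1}$, and for $j\ge1$ from \eqref{eq:A}. Following Smolyak \cite{Smolyak}, define
\[
 h=\sum_{a\in\Z_{\ge0}^n,\ |a|<k}\ \prod_{i=1}^n\Delta_{i,a_i}.
\]
The remaining terms in the expansion of $\prod_iA_{i,k}=\prod_i\sum_{j<k}\Delta_{i,j}$ are multiples of $(x-1)^a$ with $|a|\ge k$. Hence $\varphi(h)=\varphi(\prod_iA_{i,k})=\varphi(x^y)$.

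For $|a|<k$ we have $\prod_i(a_i+1)\le D$, since the product counts the multi-indices below $a$. The sum defining $h$ has $D$ terms. Therefore $\|h\|_1\le D^7$, and $\PP(z\in\supp h)\le D^{14}/n!$ for each $z\in B$. With positive probability the support misses $F$.
\end{proof}

\subsection{Construction of absorbing sets}

A \emph{switch} for $y\in B$ is a pair of disjoint sets $S^+,S^-\subset B$ with $\varphi(S^+)-\varphi(S^-)=\varphi(x^y)$. Let $\langle S\rangle$ be the set of points that have a switch contained in $S$. It contains $S$ and increases with $S$. A set is \emph{dissociated} if its subsets have pairwise distinct moment vectors.

\begin{lemma}\label{lem:free}
Every $S\subset B$ has a subset $S_0$ with $|S_0|\le D^3$ and $S\subset\langle S_0\rangle$. It also has a subset $Y$ with $\|\varphi(Y)-\varphi(S)/2\|\le D^3$.
\end{lemma}

\begin{proof}
By \eqref{eq:boxmoments}, each moment of a subset of $B$ is an integer in $[0,2^{n^2})$. A dissociated set therefore has at most $n^2D\le D^3$ elements. A set that is not dissociated contains two disjoint nonempty subsets with the same moment vector.

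Let $S_0$ be a maximal dissociated subset of $S$. For $y\in S\setminus S_0$, the set $S_0\cup\{y\}$ contains such a pair, and one member contains $y$. Removing $y$ from that member gives a switch for $y$ in $S_0$.

To construct $Y$, remove such pairs from $S$ as long as possible, and put one member of each pair in $Y$. Then $\varphi(S)-2\varphi(Y)$ is the moment vector of the dissociated remainder.
\end{proof}

\begin{lemma}\label{lem:span}
If $8D^{31}\le n!$, a uniformly random subset $S\subset B$ of size $8D^{31}$ satisfies $\langle S\rangle=B$ with probability at least $7/8$.
\end{lemma}

\begin{proof}
Split $S$ at random into $D^7$ sets $S_j$ of size $\ell=8D^{24}$. Let $z$ be uniform on $B\setminus S_j$. Given the set $S_j\cup\{z\}$, the point $z$ is uniform on it. Apply Lemma~\ref{lem:free} to this set. Unless $z$ falls in the resulting subset of size at most $D^3$, we have $z\in\langle S_j\rangle$. Hence $\E|B\setminus\langle S_j\rangle|\le n!\,D^3/\ell$.

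The set $F=\bigcup_j(B\setminus\langle S_j\rangle)$ thus has expected size at most $n!/(8D^{14})$. With probability at least $7/8$, Lemma~\ref{lem:spread} applies to it. Each $\varphi(x^y)$ is then a sum of at most $D^7$ vectors $\pm\varphi(x^z)$ with $z\notin F$. Represent the $j$th of them by a switch in $S_j$, with its sides exchanged if the sign is negative. The unions of the corresponding sides form a switch for $y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:absorb}]
Put $\mu=RD^5$ and $m=2\mu D^3$. List the random set $X$ in random order and cut off $2m$ consecutive blocks of size $8D^{31}$. This is possible because $32RD^{39}\le RD^{43}$. By Lemma~\ref{lem:span} and Markov's inequality, with probability at least $3/4$ there are $m$ blocks $S$ with $\langle S\rangle=B$. We show that $X$ is then $R$-absorbing.

Take $S_0$ with $|S_0|\le D^3$ and $\langle S_0\rangle=B$ from Lemma~\ref{lem:free}. For each $s\in S_0$ choose $2\mu$ switches for $s$, using a different block for every switch. Select the plus side of $\mu$ of them and the minus side of the other $\mu$. The selected sides carry exactly half of the moment vector of the union of all switches. Add the approximate half of the rest of $X$ given by Lemma~\ref{lem:free}. This yields $Y\subset X$ with $\|\varphi(Y)-\varphi(X)/2\|\le D^3$.

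Let $\xi$ be an integer vector with $\|\xi-\varphi(X)/2\|\le R$. By Lemma~\ref{lem:round}, $\xi-\varphi(Y)=\varphi(h)$ for an integer function $h$ with
\[
 \|h\|_1\le R+D^3+2^kD^4\le\mu.
\]
Every point has a switch in $S_0$, so $\varphi(h)=\sum_{s\in S_0}b_s\varphi(x^s)$ with integers $|b_s|\le\mu$. Replacing a selected minus side of a switch for $s$ by its plus side adds $\varphi(x^s)$ to $\varphi(Y)$, and the opposite replacement subtracts it. After $|b_s|$ replacements for each $s$, the moment vector is $\xi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:partition}}

We use the Steinitz lemma in the form proved in \cite{GS}. In a real normed space of dimension at most $D$, finitely many vectors of norm at most one and with sum zero can be ordered so that every partial sum has norm at most $D$.

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
We may assume $g\ge2$. By \eqref{eq:g} and \eqref{eq:boxmoments}, $\varphi(B)/g$ is an integer vector. Its entry at $a=0$ is $c=n!/g$. Put
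\[
 w=\lfloor c/2\rfloor,\qquad R=\lfloor c/D^{44}\rfloor,\qquad\beta=2\sqrt{Dc}.
\]
From \eqref{eq:size} we get $R\ge2^k$, $RD^{43}\le w$ and $R\ge D^4\sqrt c$.

\emph{Choice of absorbing sets.} Let $X$ be a uniform $w$-element subset of $B$, and put $\lambda=\one_X-(w/n!)\one_B$. The covariance matrix of $\lambda$ is $w(n!-w)/(n!(n!-1))$ times an orthogonal projection, so its eigenvalues are at most $w/n!$. Let $\Pi$ be the orthogonal projection of $\R^B$ onto the polynomial functions of degree less than $k$. It has rank at most $D$, and $\varphi(\Pi\lambda)=\varphi(\lambda)$. Hence
\[
 \E\|\varphi(\lambda)\|^2\le\E\|\Pi\lambda\|_1^2\le n!\,\E\|\Pi\lambda\|_2^2\le Dw.
\]
By Markov's inequality and Proposition~\ref{prop:absorb}, with probability at least $1/2$ the set $X$ is $R$-absorbing and satisfies
\begin{equation}\label{eq:balanced}
 \|\varphi(X)-(w/n!)\varphi(B)\|\le\beta.
\end{equation}
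Choose $2g$ disjoint $w$-element subsets of $B$ uniformly at random. The expected number with both properties is at least $g$. There are therefore disjoint $R$-absorbing sets $X_1,\dots,X_g$ of size $w$ that satisfy \eqref{eq:balanced}.

\emph{An approximate partition.} The vectors $\varphi(X_j)$ lie within $2\beta$ of their average. Number the sets by the Steinitz lemma, applied to the differences from that average. The moment vectors of the remaining $g(c-w)$ points lie within $2$ of their average. Order these points in the same way, and cut the list into consecutive sets $E_1,\dots,E_g$ of size $c-w$. The integer vectors
\[
 e_j=\sum_{l\le j}\varphi(X_l\cup E_l)-j\,\varphi(B)/g
\]
are sums of one centered partial sum from each ordering. Thus $\|e_j\|\le2D\beta+2D$ and $e_0=e_g=0$.

\emph{Correction.} Lemma~\ref{lem:free} gives an integer vector $\xi_0$ within $D^3$ of $\varphi(X_1)/2$. By \eqref{eq:balanced}, for each $j$,
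\[
 \|\xi_0+e_j-\varphi(X_j)/2\|\le D^3+\beta+2D\beta+2D\le D^4\sqrt c\le R.
\]
Hence there is $Y_j\subset X_j$ with $\varphi(Y_j)=\xi_0+e_j$. Put $Y_0=Y_g$. The sets
\[
 E_j\cup(X_j\setminus Y_j)\cup Y_{j-1},\qquad1\le j\le g,
\]
partition $B$. The $j$th has moment vector
\[
 \bigl(\varphi(B)/g+e_j-e_{j-1}\bigr)-(\xi_0+e_j)+(\xi_0+e_{j-1})=\varphi(B)/g.\qedhere
\]
\end{proof}

\section{Divisibility, entropy and decay under a uniform prior}\label{sec:uniform}

Throughout this section the $n$ distinct species start on consecutive sites and $W_0$ is uniform on $S_n$.

\begin{theorem}[Laws of rapidly forgotten inputs]\label{thm:main}
Let $k\ge1$ be an integer.
\begin{enumerate}
\item[(i)] For every $n\ge2$, if $I(U;W_t)=O(t^{-k})$, then each $\PP(U=u)$ is a multiple of $1/g_n(k)$.
\item[(ii)] There is an absolute constant $n_0$ with the following property. If $n\ge n_0$ and $k\ge n^{0.995}$, then every probability vector whose entries are multiples of $1/g_n(k)$ is the law of an input $U=f(W_0)$ with $I(U;W_t)=O(t^{-k})$.
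\end{enumerate}
\end{theorem}

\begin{corollary}[The set of exponents]\label{cor:exponents}
For every $n\ge2$, a nonconstant input has exponent at most $\max_p\kappa_p(n)$. For all sufficiently large $n$ the following hold.
\begin{enumerate}
\item[(i)] The exponents of nonconstant inputs are exactly $1,\dots,\kappa(n)$. Each is attained by a fair bit, and $\kappa(n)$ only by fair bits.
\item[(ii)] For each prime $p\le n$, the largest exponent of an input with $p$ equally likely values is $\kappa_p(n)$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Entropy and exponent]\label{cor:entropy}
Let $\mathcal H_n(k)$ be the largest entropy of an input with $I(U;W_t)=O(t^{-k})$. For all sufficiently large $n$ and $k\ge n^{0.995}$ we have $\mathcal H_n(k)=\log g_n(k)$. With absolute implied constants,
\begin{align*}
 \mathcal H_n(k)&=\log n!-k\log k+O(k)&&(n^{0.995}\le k\le n),\\
 \mathcal H_n(k)&\asymp n\,4^{-k/n}&&(n\le k\le\kappa(n)).
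\end{align*}
\end{corollary}

\subsection{The prime factors of $g_n(k)$}

Put $c_n(k)=n!/g_n(k)$. This is an integer, and it is nondecreasing in $k$. For a prime $p$, form the nondecreasing list in which $p^j-p^{j-1}$ appears $\lfloor n/p^j\rfloor$ times, for $j=1,2,\dots$. We call these equal terms \emph{level $j$}. The list has $v_p(n!)$ terms, and its sum is $\kappa_p(n)$. Each level has sum at most $n(1-1/p)$. For $p=2$ and $2^J\le n$, the first $J$ levels have sum
\begin{equation}\label{eq:levels}
 \sum_{j\le J}2^{j-1}\lfloor n/2^j\rfloor\ge Jn/2-n.
\end{equation}

\begin{lemma}\label{lem:arith}
Let $n\ge2$ and $k\ge1$.
\begin{enumerate}
\item[(i)] The valuation $v_p(c_n(k))$ is the largest number of initial terms of the list whose sum is less than $k$. In particular, $p$ divides $g_n(k)$ if and only if $k\le\kappa_p(n)$.
\item[(ii)] For $2\le k\le n$ we have $\log c_n(k)=k\log k+O(k)$.
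\item[(iii)] We have $\frac12n\log_2n-\frac32n\le\kappa(n)\le\frac12n\log_2n$. For large $n$, $g_n(\kappa(n))=2$ and $g_n(k)=1$ for $k>\kappa(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $1\le b\le i$ and $j=\min(v_p(b),v_p(i))$, so that $b\ge p^j$. The identity $b\binom ib=i\binom{i-1}{b-1}$ gives $v_p\binom ib\ge v_p(i)-j$. Equality holds if $b=p^j$ divides $i$, because then $v_p(i-l)=v_p(l)$ for $0<l<b$. Hence
\[
 v_p(c_n(k))=\max\Bigl\{\sum_ij_i:\ 0\le j_i\le v_p(i),\ \sum_i(p^{j_i}-1)<k\Bigr\}.
\]
Raising $j_i$ from $j-1$ to $j$ costs $p^j-p^{j-1}$ and is possible for $\lfloor n/p^j\rfloor$ indices $i$. The cost increases with $j$, so it is optimal to take the steps in the order of the list.

(ii) By (i), $v_p(c_n(k))=0$ for $p>k$, and $\lfloor k/p\rfloor\le v_p(c_n(k))\le k/(p-1)$ for $p\le k$. Now use the classical estimates $\sum_{p\le k}(\log p)/p=\log k+O(1)$ and $\sum_{p\le k}\log p=O(k)$.

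(iii) There are $\lfloor\log_pn\rfloor$ nonempty levels. This and \eqref{eq:levels} give the bounds on $\kappa(n)$. For odd $p$ we obtain $\kappa_p(n)\le n(1-1/p)\log_pn\le0.61\,n\log n$, whereas $\kappa(n)\ge0.72\,n\log n-\frac32n$. For large $n$, therefore, $\kappa_p(n)<\kappa(n)$ for every odd prime. The values of $g_n$ follow from (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B_u\subset B$ be the set on which $U=u$. By Theorem~\ref{thm:degree} and \eqref{eq:boxmoments}, the bound $I(U;W_t)=O(t^{-k})$ is equivalent to
\begin{equation}\label{eq:design}
 \sum_{y\in B_u}\binom ya=\omega_u\prod_{i=1}^n\binom i{a_i+1}
 \qquad\text{for all $u$ and all $|a|<k$.}
\end{equation}
The left side is an integer, and $g_n(k)$ is an integer combination of the products on the right. Hence $\omega_ug_n(k)\in\Z$, which proves (i).

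For (ii), the case $k>\kappa(n)$ is trivial by Lemma~\ref{lem:arith}(iii). We claim that, for large $n$,
\begin{equation}\label{eq:room}
 c_n(k)\ge2^kD^{100}\qquad(n^{0.995}\le k\le\kappa(n)).
\end{equation}
For $k\le n$ we have $D\le\binom{2n}k\le(2en/k)^k$. The logarithm of the right side is then at most $\frac12k\log n+O(k)$, while that of the left side is at least $0.995\,k\log n-O(k)$. For $n\le k\le\kappa(n)$ we have $D\le(e(1+k/n))^n$ and $2^k\le n^{n/2}$. The logarithm of the right side is at most $\frac12n\log n+O(n\log\log n)$, while $\log c_n(k)\ge\log c_n(n)=n\log n+O(n)$. This proves \eqref{eq:room}.

Theorem~\ref{thm:partition} now partitions $B$ into $g_n(k)$ classes with equal moment vectors. Assign the value $u$ to $\omega_ug_n(k)$ of them. The resulting input satisfies \eqref{eq:design}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exponents}]
If $k>\max_p\kappa_p(n)$, then $g_n(k)=1$, so an input of degree at least $k$ is constant. This gives the bound for every $n$.

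(i) For large $n$ the maximum is $\kappa(n)$. Since $g_n(\kappa(n))=2$, an input of that degree is a fair bit, and Theorem~\ref{thm:main}(ii) provides one. To obtain an exponent $1\le j<\kappa(n)$, use Section~\ref{sec:partition} with $k=\kappa(n)$. By \eqref{eq:room} and Proposition~\ref{prop:absorb} with $w=n!$, the set $B$ is itself $2^k$-absorbing. Choose $a\in B$ with $|a|=j$. The integer vector $\varphi(B)/2+\varphi((x-1)^a)$ lies within $2^j$ of $\varphi(B)/2$, so it is the moment vector of a subset. This subset has $n!/2$ elements, and its moment vector differs from $\varphi(B)/2$ only at $a$. Its indicator has degree $j$.

(ii) We have $\kappa_p(n)\ge(p-1)\lfloor n/p\rfloor\ge n/4\ge n^{0.995}$ for large $n$. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:arith}(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
By Theorem~\ref{thm:main}, an admissible input has at most $g_n(k)$ values, and the uniform law on that many values occurs. Hence $\mathcal H_n(k)=\log g_n(k)$. The first estimate is Lemma~\ref{lem:arith}(ii).

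Let $n\le k\le\kappa(n)$, and put $s=(k-1)/n$. If $s<3$, the upper bound follows from $\log g_n(k)\le\log g_n(n)=O(n)$. Suppose that $s\ge3$. The first $\lfloor sp/(p-1)\rfloor$ levels for $p$ have sum less than $k$. Counting the later terms gives $v_p(g_n(k))\le2n\,p^{-sp/(p-1)}$. Since $p^{p/(p-1)}\ge\max(4,p)$,
\[
 \log g_n(k)\le2n\,4^{-s}\sum_p(4/p)^3\log p=O(n\,4^{-k/n}).
\]

For the lower bound, put $J=\lceil2s\rceil+3$. If $2^J\le n$, then by \eqref{eq:levels} the first $J$ levels for $p=2$ have sum greater than $k-1$. Hence $v_2(g_n(k))\ge1+\lfloor n/2^{J+1}\rfloor$. If $2^J>n$, we still have $v_2(g_n(k))\ge1$, because $k\le\kappa(n)$. In both cases $v_2(g_n(k))\ge n/2^{J+1}\ge n\,4^{-s}/32$.
\end{proof}

\begin{remark}[Small exponents]\label{rem:small}
For large $n$ and $3\le k\le n^{0.3}$, the conclusion of Theorem~\ref{thm:main}(ii) is false. This follows from the dimension argument behind Rao's bound for orthogonal arrays. Put $l=\lfloor(k-1)/2\rfloor$. If a polynomial $P$ of degree at most $l$ vanishes on a class $B_u$, then \eqref{eq:design} gives $\E[P(M)^2]=0$, so $P$ vanishes on $B$. The squarefree monomials in $y_2,\dots,y_n$ are independent on $B$, and therefore $|B_u|\ge\binom{n-1}l\ge n^{0.7l}$. By Lemma~\ref{lem:arith}(ii) this exceeds $c_n(k)$: for $k\ge20$ use $l\ge0.45k$, and for $k<20$ the number $c_n(k)$ is bounded. The uniform law on $g_n(k)$ values thus does not occur.
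\end{remark}

\section{Summary and open problems}\label{sec:summary}

For distinct species on consecutive sites, the decay exponent of an input is the degree of the first moment of $M$ that detects it (Theorem~\ref{thm:degree}). Under the uniform prior, for large $n$ and $k\ge n^{0.995}$, divisibility alone decides which laws are compatible with decay of order $t^{-k}$ (Theorem~\ref{thm:main}). The fastest decay is then $t^{-\kappa(n)}$, compared with $t^{-n(n-1)/2}$ when the prior may be chosen freely.

\paragraph{Intermediate exponents.}
The divisibility criterion fails for $3\le k\le n^{0.3}$ and holds for $k\ge n^{0.995}$, when $n$ is large. Neither constant has been optimized. At which power of $n$ does the transition occur?

\paragraph{Explicit inputs and moderate $n$.}
Our construction is not explicit, and it requires a very large $n$. Some restriction on $n$ is necessary: $\kappa(3)=1$, whereas the example after Corollary~\ref{cor:parity} has exponent two. What is the largest exponent for each $n$? Can an exponent of order $n\log n$ be attained by a bit that is computable from $W_0$ in polynomial time?

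\paragraph{Other initial sites.}
Lemma~\ref{lem:gauss} applies because the compressed coordinates of consecutive sites fill exactly the exponent set of Artin's basis. In the two-particle example of \cite[Section~5]{Lee} with a random gap, the second moments depend on the input, yet the information in the word decays as $t^{-3}$. Theorem~\ref{thm:degree} therefore does not extend to all initial laws. Which exponents occur for fixed sites with gaps, or for repeated species?

\end{document}
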